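# Sobolev Regularity of the Solution to a Strongly Monotone Generalized Variational Inequality with Smoothly Moving Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a parametric generalized variational inequality in a reflexive Banach space. Its operator is maximal monotone and, near a reference solution, strongly monotone, bounded and Lipschitz in the parameter. Its constraint map is pseudo-Lipschitz and satisfies a second-order condition. Both requirements hold under Robinson's condition for convex conic constraints with a Lipschitz derivative in the parameter. For finitely many parameters, we prove that the local solution map belongs to $W^{1,2}$, is differentiable almost everywhere, and becomes Lipschitz after a nonexpansive change of parameters. The exponent $2$ is optimal even for quadratic programs with $C^\infty$ data, and every $W^{1,2}$ curve in a Hilbert space is a component of such a solution map. The same regularity holds for finite-dimensional nonconvex $C^2$ conic programs under Robinson's condition and a strong second-order condition at every multiplier.

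## 1. Introduction

Minimizing a continuous convex function $\varphi$ over a closed convex set $K$ in a Banach space amounts to solving $0\in\partial\varphi(x)+N_K(x)$. Here

$$N_K(x)=\{x^*:\langle x^*,y-x\rangle\le 0\ \ \forall y\in K\}$$

for $x\in K$, and $N_K(x)=\emptyset$ otherwise. Replacing $\partial\varphi$ by a set-valued operator and letting the data depend on a parameter, one obtains the *parametric generalized variational inequality* (GVI)

$$0\in F(x,\lambda)+N_{K(\lambda)}(x).\tag{1.1}$$

Following Dafermos [7], Yen [24] studied (1.1) in Hilbert space for a strongly monotone Lipschitz operator and a pseudo-Lipschitz map $K$. He proved the local estimate

$$\|x(\lambda')-x(\lambda)\|\le C\|\lambda'-\lambda\|^{1/2}.\tag{1.2}$$

Domokos [8] and Kien [12] carried this theory to reflexive spaces, and Kien allowed set-valued operators. Estimates of the form (1.2) are also known for nonconvex programs [4, 10] and general variational systems [16]. Lipschitz continuity needs more structure, such as polyhedra with fixed normals [25] or a constant rank condition [18]. It fails for some smooth convex programs [19].

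In sensitivity analysis one wants to differentiate the solution and to recover its changes by integrating the derivative. Estimate (1.2) permits neither. General differentiation results such as [3, 6] are set in situations where the solution is Lipschitz stable.

The closest result without Lipschitz stability that we know is due to Ross and Witt Nyström [22]. They treat finite-dimensional minimization problems in which $\varphi(x,\lambda)+\kappa|\lambda|^2-\sigma|x|^2$ is jointly convex. They show that the minimizer is locally a Lipschitz function of $\lambda$ and of a subgradient of the value function. They deduce that it is differentiable almost everywhere. This does not say that the derivative is integrable, or that it determines the solution.

We show that, under one second-order condition on $K$, estimate (1.2) is a consequence of the stronger inequality

$$\|x(\lambda')-x(\lambda)\|^2\le\langle\pi(\lambda')-\pi(\lambda),\lambda'-\lambda\rangle+C\|\lambda'-\lambda\|^2,\tag{1.3}$$

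where $\pi$ is bounded. For $\lambda\in\mathbb R^d$, we deduce that the solution has a square integrable derivative and is absolutely continuous on every segment. Its graph is a Lipschitz image of a $d$-dimensional ball. In Hilbert space we also prove a converse: every map satisfying (1.3) on a ball of $\mathbb R^d$ is a component of a solution map.

The operator need not have a potential or be continuous in $x$. There may be infinitely many constraints. No linear independence, strict complementarity, polyhedrality or semialgebraicity is assumed. A gain from Hölder to Sobolev regularity is known for roots of polynomials [11, 17], by quite different methods. To our knowledge, the $W^{1,2}$ estimate is new even for convex quadratic programs.

Throughout, $X$ is a real reflexive Banach space, $P$ is a real Banach space, and $V\subset P$ is an open convex neighborhood of $\lambda_0$. The maps $F:X\times V\to2^{X^*}$ and $K:V\to2^X$ are given, and $x_0$ solves (1.1) for $\lambda=\lambda_0$. The values of $K$ are nonempty, closed and convex, except in the last part of Sec. 5.

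Sec. 2 collects the facts that we quote. Sec. 3 contains the main theorem, two examples showing its sharpness, and its converse. Sec. 4 treats single-valued operators, and Sec. 5 treats convex and nonconvex programs.

## 2. Auxiliaries

We write $B(a,\rho)$ and $\overline B(a,\rho)$ for open and closed balls. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set. The volume of the unit ball of $\mathbb R^d$ is $\omega_d$, the $d$-dimensional Hausdorff measure is $\mathcal H^d$, and $C_d$ denotes constants depending only on $d$. The space $\mathbb R^d\times X$ has the norm $(|\lambda|^2+\|x\|^2)^{1/2}$. By reflexivity, distances to nonempty closed convex subsets of $X$ are attained.

**Definition 2.1.** *Let $\Omega$ be an open ball in $P$. A map $x:\Omega\to X$ is called controlled, with constants $k_1,k_2\ge0$, if there is a map $\pi:\Omega\to P^*$ such that $\|\pi(\lambda)\|\le k_1$ and*

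$$\|x(\lambda')-x(\lambda)\|^2\le\langle\pi(\lambda')-\pi(\lambda),\lambda'-\lambda\rangle+k_2\|\lambda'-\lambda\|^2\tag{2.1}$$

*for all $\lambda,\lambda'\in\Omega$.*

No continuity of $\pi$ is required. A controlled map satisfies (1.2), so it extends continuously to $\overline\Omega$.

**Lemma 2.1.** (Minty, Debrunner–Flor; see [5, Chap. II]) *Let $S$ be a monotone operator with nonempty graph in a Hilbert space $H$, and let $B\subset H$ be a closed ball.*

(a) *If $\operatorname{dom}S\subset B$, then $S$ has a maximal monotone extension with domain in $B$.*

(b) *If the range of $S$ lies in $B$, then $S$ has a maximal monotone extension with domain $H$ and range in $B$.*

(c) *If $S$ is maximal monotone, then $(I+S)^{-1}$ is a nonexpansive map defined on all of $H$.*

**Lemma 2.2.** (a) [15] *A maximal monotone operator in $\mathbb R^d$ is single-valued and differentiable at almost every interior point of its domain.*

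(b) [1, Sec. 5] *A monotone map $q:\mathbb R^d\to\mathbb R^d$ with $|q|\le M$ is locally of bounded variation, and $|Dq|(B(\lambda,s))\le C_dMs^{d-1}$ for every ball.*

The bound in (b) follows by scaling from the case $M=s=1$.

**Lemma 2.3.** *Let $Z$ be a reflexive Banach space.*

(a) *Suppose that $u:[0,T]\to Z$ satisfies*

$$\sum_j\frac{\|u(t_j)-u(t_{j-1})\|^2}{t_j-t_{j-1}}\le A$$

*for every partition of $[0,T]$. Then $u$ is differentiable almost everywhere, is an indefinite integral of $u'$, and $\int_0^T\|u'\|^2dt\le A$.*

(b) *A Lipschitz map $\Gamma:\mathbb R^d\to Z$ is Fréchet differentiable almost everywhere. For every Borel set $A$,*

$$\mathcal H^d(\Gamma(A))\le\int_A\frac{\omega_d}{|\{h:\|D\Gamma(w)h\|\le1\}|}\,dw .$$

Part (a) is F. Riesz's criterion. It follows from the Cauchy–Schwarz inequality, the Radon–Nikodým property and Fatou's lemma. Part (b) combines the vector-valued Rademacher theorem [2, Chap. 6] with Kirchheim's area formula [13].

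## 3. Differentiability Properties of the Solution to a Parametric GVI

**Theorem 3.1.** *Let $U$ be an open convex neighborhood of $x_0$. Suppose that there are constants $\alpha>0$ and $\gamma,l,k,\kappa\ge0$ such that the following hold for all $\lambda,\lambda'\in V$.*

$(a_1)$ *$F(\cdot,\lambda)$ is maximal monotone, and*
$$\langle y^*-x^*,y-x\rangle\ge\alpha\|y-x\|^2$$
*for $x,y\in U$, $x^*\in F(x,\lambda)$, $y^*\in F(y,\lambda)$.*

$(a_2)$ *For $x\in U$, one has $\emptyset\ne F(x,\lambda)\subset\overline B(0,\gamma)$ and*
$$F(x,\lambda')\subset F(x,\lambda)+\overline B(0,l\|\lambda'-\lambda\|).$$

$(a_3)$ *$\operatorname{dist}(x,K(\lambda'))\le k\|\lambda'-\lambda\|$ for $x\in K(\lambda)\cap U$.*

$(a_4)$ *For $x\in K(\lambda)\cap U$, $x'\in K(\lambda')\cap U$ and $t\in[0,1]$,*
$$\operatorname{dist}\big((1-t)x+tx',K((1-t)\lambda+t\lambda')\big)\le\kappa t(1-t)\|\lambda'-\lambda\|\big(\|\lambda'-\lambda\|+\|x'-x\|\big).$$

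*Then there is a ball $\Omega=B(\lambda_0,r)\subset V$ on which (1.1) has a unique solution $x(\lambda)\in U$. On every such ball, $x(\cdot)$ is controlled with constants*

$$k_1=\frac{2\gamma k}{\alpha},\qquad k_2=\frac{4\gamma\kappa}{\alpha}+\frac{(l+2\gamma\kappa)^2}{\alpha^2},$$

*and it has the following property.*

(i) *Let $\lambda(t)=\lambda(0)+\int_0^tv(s)\,ds$, $0\le t\le T$, be a curve in $\Omega$ with $v$ of bounded variation. Then $x(\lambda(\cdot))$ is absolutely continuous and*
$$\int_0^T\Big\|\frac{d}{dt}x(\lambda(t))\Big\|^2dt\le k_1\big(2\sup\|v\|+\operatorname{Var}v\big)+k_2\int_0^T\|v\|^2dt .$$

*If $P=\mathbb R^d$, the following also hold, with $M=k_1+k_2r$.*

(ii) *The map $x(\cdot)$ is Fréchet differentiable almost everywhere, belongs to $W^{1,2}(\Omega;X)$, and*
$$\int_\Omega\|Dx(\lambda)\|^2d\lambda\le C_dMr^{d-1}.$$

(iii) *For every $L>0$ and all $\lambda\in\Omega$ outside a set of measure at most $C_dMr^{d-1}L^{-2}$,*
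$$\|x(\lambda')-x(\lambda)\|\le L|\lambda'-\lambda|\quad\text{for every }\lambda'\in\Omega .$$

(iv) *There is a nonexpansive map $R$ of $\overline B(\lambda_0,r+M)$ onto $\overline\Omega$ such that $w\mapsto(R(w),x(R(w)))$ is nonexpansive.*

(v) *For every Borel set $E\subset\Omega$,*
$$\mathcal H^d\big(\{(\lambda,x(\lambda)):\lambda\in E\}\big)\le\big(\omega_d(r+M)^d\,|E|\big)^{1/2}.$$

Before the proof we comment on the hypotheses and conclusions.

*Remark 1.* The two parameters $(\mu,\lambda)$ of [12] are merged here into one. Conditions $(a_1)$–$(a_3)$ then hold locally in the setting of [12, Theorem 3.2], but we do not ask for Lipschitz continuity of $F$ in $x$.

*Remark 2.* The additional hypothesis is $(a_4)$. It holds with $\kappa=0$ if the graph of $K$ is convex. Without the term $\|x'-x\|$, it is a local form of Rolewicz's paraconvexity [21]. That term allows the constraints to rotate. Proposition 5.1 verifies $(a_3)$ and $(a_4)$ for conic constraints.

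*Remark 3.* By (iv), the graph of the solution is covered by $(1+2(r+M)/\varepsilon)^d$ balls of radius $\varepsilon$. This is the order valid for Lipschitz maps, whereas (1.2) gives only $O(\varepsilon^{-2d})$. None of the bounds involves the dimension of $X$.

The next two examples use a bump construction of the kind employed for radicals in [11]. Let $X=\mathbb R^2$, $F(x,\lambda)=\{x\}$, $\lambda_0=0\in\mathbb R$, and

$$K(\lambda)=\{(y,z):z\ge1+|e(\lambda)y-\beta(\lambda)|\}.$$

This is a quadratic program with two linear constraints, and Slater's condition holds. If $e>0$ and $|\beta|\le e^2$, its solution is $(\beta/e,1)$. Indeed, every feasible $(y,z)$ satisfies

$$\frac\beta e\Big(y-\frac\beta e\Big)+z-1\ge\Big(e-\frac{|\beta|}{e}\Big)\Big|y-\frac\beta e\Big|\ge0 .$$

Fix $\chi\in C^\infty(\mathbb R)$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $n\ge2$ put

$$\chi_n(\lambda)=\chi(2^{n+3}(\lambda-2^{-n})),\qquad e_n=2^{-n^3},\qquad e=\sum_ne_n\chi_n .$$

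The supports of the $\chi_n$ are disjoint, and $e\in C^\infty$. Write $y(\lambda)$ for the first coordinate of the solution.

*Example 1.* Let $\beta=\sum_n2^{-n^2}(\lambda-2^{-n})\chi_n$. The data are $C^\infty$, so Theorem 3.1 applies by Proposition 5.1. On the interval $|\lambda-2^{-n}|<2^{n^2}e_n^2$ we have $y'=2^{-n^2}/e_n$. The integral of $|y'|^s$ over this interval is $2^{1-(s-1)n^2}e_n^{2-s}$, which tends to infinity for $s>2$. Thus the solution belongs to no space $W^{1,s}$ with $s>2$ near $0$.

*Example 2.* Let $\beta=\sum_ne_n^2\sin(4^n\lambda/e_n)\chi_n$. The $n$-th term has $C^1$ norm $O(4^ne_n)$ and $C^2$ norm $O(16^n)$. Hence $\beta\in C^{1,\theta}$ for every $\theta<1$, and $(a_1)$–$(a_3)$ hold. For $|\lambda-2^{-n}|\le2^{-n-3}$ we have $y=e_n\sin(4^n\lambda/e_n)$, whose variation on this interval is of order $2^n$. So the solution has unbounded variation near $0$. Condition $(a_4)$ cannot be omitted, even for data of class $C^{1,\theta}$ for all $\theta<1$.

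The proof of Theorem 3.1 rests on two lemmas. The first produces the map $\pi$, although (1.1) has no value function.

**Lemma 3.1.** *Assume $(a_3)$ and $(a_4)$. Let $\lambda\in V$, $x\in K(\lambda)\cap U$, $-x^*\in N_{K(\lambda)}(x)$ and $\|x^*\|\le\gamma$. Then there is $p\in P^*$ with $\|p\|\le\gamma k$ such that*

$$\langle p,h\rangle\le\langle x^*,y-x\rangle+\gamma\kappa\|h\|\big(\|h\|+\|y-x\|\big)\tag{3.1}$$

*whenever $\lambda+h\in V$ and $y\in K(\lambda+h)\cap U$.*

*Proof.* Call such pairs $(y,h)$ admissible, and denote the right side of (3.1) by $c(y,h)$. We claim that

$$\sum_{i=1}^n\theta_ic(y_i,h_i)\ge-\gamma k\Big\|\sum_{i=1}^n\theta_ih_i\Big\|\tag{3.2}$$

for all admissible pairs $(y_i,h_i)$ and all $\theta_i>0$. By homogeneity we may assume $\sum\theta_i=1$. Put $\bar h=\sum\theta_ih_i$.

For small $t>0$, condition $(a_4)$ gives $y_i(t)\in K(\lambda+th_i)$ with

$$\|y_i(t)-x-t(y_i-x)\|\le\kappa t\|h_i\|\big(\|h_i\|+\|y_i-x\|\big).\tag{3.3}$$

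The points $(y_i(t),\lambda+th_i)$ lie within $O(t)$ of $(x,\lambda)$. Form their convex combination with weights $\theta_i$ in $n-1$ steps, two points at a time. After each step, replace the first component by a nearest point of the corresponding value of $K$.

All points that occur stay within $O(t)$ of $(x,\lambda)$, so their first components lie in $U$. By $(a_4)$, each replacement moves a point by $O(t^2)$. We obtain

$$z(t)\in K(\lambda+t\bar h)\cap U,\qquad\Big\|z(t)-\sum_i\theta_iy_i(t)\Big\|=O(t^2).$$

By $(a_3)$, $\operatorname{dist}(z(t),K(\lambda))\le kt\|\bar h\|$. Since $\langle x^*,\cdot-x\rangle\ge0$ on $K(\lambda)$, this and (3.3) give

$$-\gamma kt\|\bar h\|\le\langle x^*,z(t)-x\rangle\le t\sum_i\theta_ic(y_i,h_i)+O(t^2).$$

Dividing by $t$ and letting $t\to0$ proves (3.2).

For $h\in P$ define

$$s(h)=\inf\Big\{\sum_i\theta_ic(y_i,h_i)+\gamma k\Big\|h-\sum_i\theta_ih_i\Big\|\Big\},$$

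where the infimum is over all finite families of admissible pairs and all $\theta_i\ge0$. By (3.2), $|s(h)|\le\gamma k\|h\|$. The function $s$ is sublinear, and $s(h)\le c(y,h)$ for every admissible pair. The Hahn–Banach theorem gives a linear functional $p\le s$, which has the required properties. ∎

**Lemma 3.2.** *Every controlled map $x:B(\lambda_0,r)\to X$ has property (i). If $P=\mathbb R^d$, it also has properties (ii)–(v).*

*Proof.* (i) Given a partition, put $\tau_j=t_j-t_{j-1}$, $\pi_j=\pi(\lambda(t_j))$ and

$$v_j=\frac{\lambda(t_j)-\lambda(t_{j-1})}{\tau_j}=\int_0^1v(t_{j-1}+s\tau_j)\,ds .$$

Then $\sum\|v_{j+1}-v_j\|\le\operatorname{Var}v$ and $\sum\tau_j\|v_j\|^2\le\int\|v\|^2$. By (2.1),

$$\sum_j\frac{\|x(\lambda(t_j))-x(\lambda(t_{j-1}))\|^2}{\tau_j}\le\sum_j\langle\pi_j-\pi_{j-1},v_j\rangle+k_2\sum_j\tau_j\|v_j\|^2 .$$

Summation by parts bounds the first sum on the right by $k_1(2\sup\|v\|+\operatorname{Var}v)$. Now apply Lemma 2.3(a).

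For the rest of the proof, $P=\mathbb R^d$. Put $q(\lambda)=\pi(\lambda)+k_2(\lambda-\lambda_0)$. Then $|q|\le M$ and

$$\|x(\lambda')-x(\lambda)\|^2\le\langle q(\lambda')-q(\lambda),\lambda'-\lambda\rangle\qquad(\lambda,\lambda'\in\Omega).\tag{3.4}$$

In particular, $q$ is monotone.

(iv) We use Minty's parametrization of a monotone graph. By Lemma 2.1(a), $q$ has a maximal monotone extension $Q$ with domain in $\overline\Omega$. We first extend (3.4) to $Q$.

Let $\xi\in Q(\lambda)$, $\xi'\in Q(\lambda')$ and $h=\lambda'-\lambda\ne0$. The points $\lambda_t=\lambda+th$, $0<t<1$, lie in $\Omega$. Monotonicity gives

$$\langle\xi,h\rangle\le\langle q(\lambda_t),h\rangle\le\langle\xi',h\rangle .$$

Thus, for $0<t<1/2$, (3.4) yields

$$\|x(\lambda_{1-t})-x(\lambda_t)\|^2\le(1-2t)\langle\xi'-\xi,h\rangle .$$

Letting $t\to0$, we get $\|x(\lambda')-x(\lambda)\|^2\le\langle\xi'-\xi,h\rangle$.

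Put $R=(I+Q)^{-1}$ and $\Gamma=(R,x\circ R)$. Since $w-R(w)\in Q(R(w))$, the last inequality gives

$$\|\Gamma(w')-\Gamma(w)\|^2\le\langle R(w')-R(w),w'-w\rangle\le|w'-w|^2\tag{3.5}$$

for all $w,w'\in\mathbb R^d$. Moreover, $R(\lambda+q(\lambda))=\lambda$ on $\Omega$. Hence the compact set $R(\overline B(\lambda_0,r+M))$ equals $\overline\Omega$.

(ii) The Lipschitz map $x\circ R$ is differentiable outside a null set $N$. The set $R(N)$ is also null. We have

$$x(\lambda)=(x\circ R)(\lambda+q(\lambda)),$$

and $\lambda+q(\lambda)\notin N$ when $\lambda\notin R(N)$. By Lemma 2.2(a) and the chain rule, $x(\cdot)$ is Fréchet differentiable almost everywhere.

On a chord of $\Omega$ parallel to the $i$-th axis, (3.4) bounds the sums in Lemma 2.3(a) by a telescoping sum of increments of $q_i$. So $x(\cdot)$ is absolutely continuous on the chord, and the integral of $\|\partial_ix\|^2$ over it is at most $2M$. By Fubini's theorem, the $\partial_ix$ are square integrable weak derivatives. The stated bound follows from $\|Dx\|^2\le\sum_i\|\partial_ix\|^2$.

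(iii) By Lemma 2.1(b), extend $q$ to a monotone map on $\mathbb R^d$ with $|q|\le M$. Let $\lambda\ne\lambda'$ lie in $\Omega$, put $s=|\lambda'-\lambda|$, and let $c$ be the mean of $q$ over $B(\lambda,2s)$.

Fix $\mu\in\overline B(\lambda,s)$ with $q(\mu)\ne c$. Suppose that $0<|\mu'-\mu|<s$ and that $\mu'-\mu$ makes an angle of at most $\pi/3$ with $q(\mu)-c$. Then

$$\langle q(\mu')-c,\mu'-\mu\rangle\ge\langle q(\mu)-c,\mu'-\mu\rangle\ge\tfrac12|q(\mu)-c|\,|\mu'-\mu| .$$

Thus $|q-c|\ge\frac12|q(\mu)-c|$ on a fixed fraction of $B(\lambda,2s)$. The Poincaré inequality for functions of bounded variation gives

$$|q(\mu)-c|\le C_ds^{1-d}|Dq|(B(\lambda,2s)).$$

Apply this with $\mu=\lambda$ and $\mu=\lambda'$. By (3.4),

$$\|x(\lambda')-x(\lambda)\|^2\le C_d\,m(\lambda)\,|\lambda'-\lambda|^2,$$

where $m$ is the Hardy–Littlewood maximal function of the restriction of $|Dq|$ to $B(\lambda_0,5r)$. This measure has mass at most $C_dMr^{d-1}$ by Lemma 2.2(b). The weak type $(1,1)$ inequality for $m$ proves (iii).

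(v) Let $w$ be a point of differentiability of $\Gamma$. Write $DR(w)=S+W$ with $S$ symmetric and $W$ skew. By (3.5),

$$\|D\Gamma(w)h\|^2\le\langle Sh,h\rangle .$$

So $S$ is positive semidefinite, and the integrand in Lemma 2.3(b) is at most $(\det S)^{1/2}$.

We also have the classical inequality $\det S\le\det(S+W)$. For positive definite $S$ it holds because $\det(I+S^{-1/2}WS^{-1/2})\ge1$. The general case follows by continuity.

Let $A=R^{-1}(E)\cap\overline B(\lambda_0,r+M)$. Then $\Gamma(A)$ is the graph of $x(\cdot)$ over $E$, and

$$\mathcal H^d(\Gamma(A))\le\int_A(\det DR)^{1/2}dw\le|A|^{1/2}\Big(\int_A\det DR\,dw\Big)^{1/2}.$$

The fiber $R^{-1}(\lambda)=\lambda+Q(\lambda)$ is a single point for almost every $\lambda\in\Omega$. By the Euclidean area formula, the last integral is at most $|E|$. This proves (v). ∎

*Proof of Theorem 3.1.* By [12, Theorem 3.1], applied with $\mu=\lambda$, conditions $(a_1)$–$(a_3)$ imply that (1.1) has a unique solution $x(\lambda)\in U$ for all $\lambda$ near $\lambda_0$.

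Let $\Omega$ be a ball as in the statement. For each $\lambda\in\Omega$ choose $x^*_\lambda\in F(x(\lambda),\lambda)$ with $-x^*_\lambda\in N_{K(\lambda)}(x(\lambda))$. Let $p(\lambda)$ be given by Lemma 3.1.

Put $h=\lambda'-\lambda$ and $\Delta=x(\lambda')-x(\lambda)$. Adding the inequalities (3.1) based at $\lambda$ and at $\lambda'$ gives

$$\langle x^*_{\lambda'}-x^*_\lambda,\Delta\rangle\le\langle p(\lambda')-p(\lambda),h\rangle+2\gamma\kappa\|h\|(\|h\|+\|\Delta\|).$$

By $(a_2)$, some element of $F(x(\lambda'),\lambda)$ lies within $l\|h\|$ of $x^*_{\lambda'}$. Hence $(a_1)$ gives

$$\langle x^*_{\lambda'}-x^*_\lambda,\Delta\rangle\ge\alpha\|\Delta\|^2-l\|h\|\|\Delta\|.\tag{3.6}$$

Finally,

$$(l+2\gamma\kappa)\|h\|\|\Delta\|\le\frac\alpha2\|\Delta\|^2+\frac{(l+2\gamma\kappa)^2}{2\alpha}\|h\|^2 .$$

These three inequalities give (2.1) with $\pi=2p/\alpha$ and the stated constants. Lemma 3.2 gives (i)–(v). ∎

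We now show that (2.1) describes exactly the Hilbert-valued components of solution maps.

**Theorem 3.2.** *Let $H$ be a Hilbert space, $\Omega$ an open ball in $\mathbb R^d$, and $u:\Omega\to H$.*

(a) *If $u$ is controlled, then $(u(\lambda),\lambda)$ is the solution on $\Omega$ of a problem (1.1) in $X=H\times\mathbb R^d$ satisfying $(a_1)$–$(a_4)$, with $U$ containing all these solutions. One can take $F$ independent of $\lambda$ and $K(\lambda)=H\times\{\lambda\}$.*

(b) *For $d=1$, the map $u$ is controlled if and only if it is a continuous representative of an element of $W^{1,2}(\Omega;H)$.*

*Proof.* (a) Take a bounded map $q$ such that (3.4) holds for $u$. That inequality says that

$$S(u(\lambda),\lambda)=(-u(\lambda),q(\lambda))$$

defines a monotone operator in $X$. Its range is bounded. By Lemma 2.1(b), it has a maximal monotone extension $\widetilde S$ with domain $X$ and bounded range.

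The operator $F=I+\widetilde S$ satisfies $(a_1)$ and $(a_2)$ on every ball $U$. The map $K$ satisfies $(a_3)$ and $(a_4)$ with $k=1$ and $\kappa=0$. The set $F(u(\lambda),\lambda)$ contains $(0,\lambda+q(\lambda))$, and the normal cone to $K(\lambda)$ is $\{0\}\times\mathbb R^d$. So $(u(\lambda),\lambda)$ solves (1.1).

(b) Necessity is part of Lemma 3.2. For sufficiency take $\pi(\lambda)=\int_{\lambda_0}^\lambda\|u'\|^2$ and $k_2=0$. Then (2.1) follows from the Cauchy–Schwarz inequality. ∎

## 4. Special Cases

Let $F(x,\lambda)=\{f(x,\lambda)\}$. If $f$ is Lipschitz, we can also treat sets generated by moving points, with no constraint qualification. Such sets may violate $(a_4)$, as $K(\lambda)=\operatorname{conv}\{-\lambda,\lambda\}\subset\mathbb R$ shows.

**Theorem 4.1.** *Suppose that $(a_1)$ and the following conditions hold.*

$(b_1)$ *On $U\times V$ one has $\|f\|\le\gamma$ and*
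$$\|f(x',\lambda')-f(x,\lambda)\|\le l(\|x'-x\|+\|\lambda'-\lambda\|).$$

$(b_2)$ *$K(\lambda)=\overline{\operatorname{conv}}\{u_i(\lambda):i\in I\}$, where $I$ is any nonempty set. Each $u_i:V\to X$ is Fréchet differentiable, $\|Du_i\|\le k$, and $Du_i$ is $\kappa$-Lipschitz.*

*Then, on some ball centered at $\lambda_0$, (1.1) has a unique solution in $U$, and this solution is controlled. In particular (i) holds, and so do (ii)–(v) when $P=\mathbb R^d$.*

*Proof.* Conditions $(a_2)$ and $(a_3)$ follow from $(b_1)$ and $(b_2)$. So the solution exists and is unique near $\lambda_0$, as before.

Fix $\lambda$, and choose convex combinations $v_n$ of the maps $u_i$ with $v_n(\lambda)\to x(\lambda)$. Along a free ultrafilter, take the weak limits

$$v(\lambda')=\lim v_n(\lambda')\in K(\lambda'),\qquad A_\lambda h=\lim Dv_n(\lambda)h .$$

They exist because the sequences are bounded. The operator $A_\lambda$ is linear and $\|A_\lambda\|\le k$. Taylor's formula and weak lower semicontinuity of the norm give

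$$\operatorname{dist}\big(x(\lambda)+A_\lambda h,K(\lambda+h)\big)\le\tfrac\kappa2\|h\|^2 .\tag{4.1}$$

Put $f_\lambda=f(x(\lambda),\lambda)$ and $p(\lambda)=-A_\lambda^*f_\lambda$, so that $\|p(\lambda)\|\le\gamma k$. Let $h=\lambda'-\lambda$ and $\Delta=x(\lambda')-x(\lambda)$. The variational inequalities at $\lambda$ and $\lambda'$, together with (4.1), give

$$\langle f_\lambda,\Delta-A_{\lambda'}h\rangle\ge-\tfrac{\gamma\kappa}2\|h\|^2,\qquad\langle f_{\lambda'},A_\lambda h-\Delta\rangle\ge-\tfrac{\gamma\kappa}2\|h\|^2 .$$

Adding and rearranging, we get

$$\langle f_{\lambda'}-f_\lambda,\Delta\rangle\le\langle p(\lambda')-p(\lambda),h\rangle+\langle f_{\lambda'}-f_\lambda,(A_\lambda+A_{\lambda'})h\rangle+\gamma\kappa\|h\|^2 .$$

The middle term on the right is at most $2kl\|h\|(\|\Delta\|+\|h\|)$. Use (3.6) on the left and absorb the terms in $\|h\|\|\Delta\|$ as before. This gives (2.1) with $\pi=2p/\alpha$, and Lemma 3.2 applies. ∎

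For $f(x,\lambda)=x$ in a Hilbert space, the solution is the point of least norm in $K(\lambda)$. With one parameter, this simplest case already produces every $W^{1,2}$ curve.

**Theorem 4.2.** *Let $\Omega$ be a bounded open interval, $H$ a Hilbert space and $u\in W^{1,2}(\Omega;H)$, taken continuous. There is a map $K$ from $\Omega$ to the nonempty closed convex subsets of $H\times\mathbb R$ whose point of least norm has first component $u(\lambda)$. This map has a convex graph and is $1$-Lipschitz in the Hausdorff distance.*

*Proof.* Let $m\in L^2$ be the uncentered maximal function of $\|u'\|$, extended by zero. Choose $v\in C^1(\overline\Omega)$ with $v'$ absolutely continuous and $v''=3m^2+2$. Between $s$ and $\lambda$ we have $m\ge\|u(\lambda)-u(s)\|/|\lambda-s|$. Therefore

$$v(\lambda)-v(s)-v'(s)(\lambda-s)\ge\tfrac32\|u(\lambda)-u(s)\|^2+|\lambda-s|^2 .\tag{4.2}$$

Add a constant to $v$ so that $z=(2v-\|u\|^2)^{1/2}$ is defined and exceeds both $\sup|v'|$ and $\sup\|u\|$. Then

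$$|z(\lambda)-z(s)|\le|\lambda-s|+\|u(\lambda)-u(s)\| .$$

Put $x=(u,z)$, so that $\|x\|^2=2v$. The right side of (4.2) is at least $\frac12\|x(\lambda)-x(s)\|^2$. Hence

$$\langle x(s),x(\lambda)-x(s)\rangle=v(\lambda)-v(s)-\tfrac12\|x(\lambda)-x(s)\|^2\ge v'(s)(\lambda-s).$$

Thus $x(\lambda)$ belongs to

$$K(\lambda)=\{y:\langle x(s),y-x(s)\rangle\ge v'(s)(\lambda-s)\ \ \forall s\in\Omega\}.$$

The constraint with $s=\lambda$ shows that $x(\lambda)$ has least norm in this set. The graph of $K$ is convex. Since $z\ge|v'|$, we have $K(\lambda)+(0,|\lambda'-\lambda|)\subset K(\lambda')$, which gives the Lipschitz property. ∎

## 5. Applications

We apply these results to the program

$$\varphi(x,\lambda)\longrightarrow\min,\qquad x\in K(\lambda)=\{x\in D:G(x,\lambda)\in C\}.\tag{5.1}$$

Here $D\subset X$ is closed and convex, $C$ is a closed convex cone in a Banach space $Y$, and $G:X\times V\to Y$ is continuous. We call $G(\cdot,\lambda)$ *convex* if

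$$G((1-t)x+tx',\lambda)-(1-t)G(x,\lambda)-tG(x',\lambda)\in C$$

for all $x,x'$ and $t\in[0,1]$. This format includes linear equations, linear matrix inequalities and infinite systems of convex inequalities.

**Proposition 5.1.** *Let $x_0\in K(\lambda_0)$, and let every $G(\cdot,\lambda)$ be convex. Suppose that the Fréchet derivative $G'_\lambda$ exists and is Lipschitz in $(x,\lambda)$ near $(x_0,\lambda_0)$. Assume Robinson's condition*

$$0\in\operatorname{int}\big(G(D,\lambda_0)-C\big).$$

*Then $K(\lambda)$ is nonempty, closed and convex for $\lambda$ near $\lambda_0$, and $(a_3)$, $(a_4)$ hold on sufficiently small neighborhoods.*

*Proof.* Closedness and convexity are clear. Let $L$ be a Lipschitz constant of $G'_\lambda$. We first derive the standard error bound by a Lyusternik–Graves iteration.

The map $\Psi(x)=G(x,\lambda_0)-C$, $x\in D$, has a closed convex graph. By the Robinson–Ursescu theorem [4, Sec. 2.3], there is $c>0$ such that

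$$\operatorname{dist}(x,\Psi^{-1}(y))\le c\operatorname{dist}(y,\Psi(x))$$

for $(x,y)$ near $(x_0,0)$. The map $E=G(\cdot,\lambda)-G(\cdot,\lambda_0)$ has Lipschitz constant at most $L\|\lambda-\lambda_0\|$ near $x_0$. We may assume that this is at most $1/(2c)$.

Start from $x^0=x\in D$ and put $\delta_j=\operatorname{dist}(G(x^j,\lambda),C)$. Choose $x^{j+1}\in\Psi^{-1}(-E(x^j))$ with $\|x^{j+1}-x^j\|\le c\delta_j$. Then

$$\delta_{j+1}\le\|E(x^{j+1})-E(x^j)\|\le\delta_j/2 .$$

If $(x,\lambda)$ is close enough to $(x_0,\lambda_0)$, the iterates stay where these estimates are valid and converge to a point of $K(\lambda)$. Thus

$$\operatorname{dist}(x,K(\lambda))\le2c\operatorname{dist}(G(x,\lambda),C).\tag{5.2}$$

Since $G'_\lambda$ is locally bounded, (5.2) gives $(a_3)$.

For $(a_4)$, put $h=\lambda'-\lambda$, $x_t=(1-t)x+tx'$ and $\lambda_t=\lambda+th$. Expanding $G(x,\cdot)$ and $G(x',\cdot)$ at $\lambda_t$, we get

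$$(1-t)G(x,\lambda)+tG(x',\lambda')=(1-t)G(x,\lambda_t)+tG(x',\lambda_t)+\eta,$$

where

$$\|\eta\|\le Lt(1-t)\|h\|\big(\|x'-x\|+\tfrac12\|h\|\big).$$

The left side of the identity lies in $C$. By convexity of $G(\cdot,\lambda_t)$, so does $G(x_t,\lambda_t)+\eta$. Now apply (5.2) at $(x_t,\lambda_t)$. ∎

**Theorem 5.1.** *Let $K$ be as in Proposition 5.1, and let $x_0$ solve (5.1) at $\lambda_0$. Suppose that the functions $\varphi(\cdot,\lambda):X\to\mathbb R$ are continuous and strongly convex with a common constant, and that $F=\partial_x\varphi$ satisfies $(a_2)$. Then, on some ball centered at $\lambda_0$, (5.1) has a unique solution, and this solution is controlled. In particular (i) holds, and so do (ii)–(v) when $P=\mathbb R^d$.*

*Proof.* Problem (5.1) is equivalent to (1.1) with $F=\partial_x\varphi$. This operator is maximal monotone, and it is strongly monotone by [12, Proposition 5.1]. Apply Proposition 5.1 and Theorem 3.1. ∎

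*Remark 4.* Lemma 3.2 also strengthens the theorem of [22] under its own hypothesis. Let $P=\mathbb R^d$, and let $\varphi(\cdot,\lambda)$ attain a finite minimum at $x(\lambda)$ for every $\lambda\in V$. Suppose that $\widetilde\varphi=\varphi+\kappa|\lambda|^2$ satisfies, for some $\sigma>0$,

$$\widetilde\varphi(x_t,\lambda_t)\le(1-t)\widetilde\varphi(x,\lambda)+t\widetilde\varphi(x',\lambda')-\sigma t(1-t)\|x'-x\|^2 .$$

Then $v(\lambda)=\min_x\widetilde\varphi(x,\lambda)$ is convex. For $p(\lambda)\in\partial v(\lambda)$, letting $t\to0$ gives

$$\langle p(\lambda),\lambda'-\lambda\rangle\le v(\lambda')-v(\lambda)-\sigma\|x(\lambda')-x(\lambda)\|^2 .$$

Add the same inequality with $\lambda$ and $\lambda'$ exchanged. It follows that $x(\cdot)$ is controlled on every ball whose closure lies in $V$.

We finally drop convexity. Let $D=X=\mathbb R^n$, $Y=\mathbb R^m$ and $P=\mathbb R^d$, and let $\varphi$ and $G$ be of class $C^2$. Put $\mathcal L=\varphi+\langle y,G\rangle$. A feasible point $x$ is *stationary*, with *multiplier* $y$, if $\mathcal L'_x(x,\lambda,y)=0$ and $y\in N_C(G(x,\lambda))$. The augmented Lagrangian is

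$$\ell_\rho(x,\lambda,y)=\varphi(x,\lambda)+\frac\rho2\operatorname{dist}^2\Big(G(x,\lambda)+\frac y\rho,C\Big)-\frac{|y|^2}{2\rho}.$$

**Theorem 5.2.** *In this finite-dimensional $C^2$ setting, let $x_0$ be stationary at $\lambda_0$, and assume:*

$(c_1)$ *$0\in\operatorname{int}\big(G(x_0,\lambda_0)+G'_x(x_0,\lambda_0)\mathbb R^n-C\big)$.*

$(c_2)$ *For every multiplier $\bar y$ at $(x_0,\lambda_0)$ there are $\rho,\sigma>0$ such that $\ell_\rho(\cdot,\lambda_0,y)-\frac\sigma2|\cdot|^2$ is convex on a fixed neighborhood of $x_0$ for all $y$ near $\bar y$.*

*Then there are a neighborhood $U$ of $x_0$ and a ball $\Omega$ centered at $\lambda_0$ such that (5.1) has exactly one stationary point $x(\lambda)\in U$ for each $\lambda\in\Omega$. This point is a local minimizer. The map $x(\cdot)$ is controlled and has properties (i)–(v).*

Condition $(c_2)$ is Rockafellar's strong variational sufficiency in its augmented Lagrangian form [20]. For nonlinear semidefinite programs it is equivalent to the strong second-order sufficient condition at each multiplier [23]. The multiplier need not be unique.

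*Proof.* Fix $\bar y,\rho,\sigma$ as in $(c_2)$. We first show that strong convexity persists for $\lambda$ near $\lambda_0$.

The function $\psi=\frac\rho2\operatorname{dist}^2(\cdot,C)$ has a $\rho$-Lipschitz gradient, and

$$\nabla_x\ell_\rho=\nabla_x\varphi+(G'_x)^T\nabla\psi(G+y/\rho).$$

Given $\varepsilon>0$, the maps $\varphi(\cdot,\lambda)-\varphi(\cdot,\lambda_0)$ and $E=G(\cdot,\lambda)-G(\cdot,\lambda_0)$ have $C^2$ norm at most $\varepsilon$ near $x_0$ once $\lambda$ is close to $\lambda_0$.

For $x,x'$ near $x_0$, put $\tilde y=y+\rho E(x)$. The arguments of $\nabla\psi$ corresponding to $(\lambda,y)$ and to $(\lambda_0,\tilde y)$ agree at $x$. At $x'$ they differ by at most $\varepsilon|x'-x|$. Hence

$$\nabla_x\ell_\rho(x',\lambda,y)-\nabla_x\ell_\rho(x,\lambda,y)=\nabla_x\ell_\rho(x',\lambda_0,\tilde y)-\nabla_x\ell_\rho(x,\lambda_0,\tilde y)+O(\varepsilon|x'-x|).$$

So $\nabla_x\ell_\rho(\cdot,\lambda,y)$ is strongly monotone near $x_0$ with constant $\sigma/2$, for all $(\lambda,y)$ near $(\lambda_0,\bar y)$.

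Let $x$ be stationary at $\lambda$ with multiplier $y$, where $(x,\lambda,y)$ is near $(x_0,\lambda_0,\bar y)$. At this triple,

$$\ell_\rho=\varphi,\qquad\nabla_x\ell_\rho=0,\qquad\nabla_\lambda\ell_\rho=p:=\nabla_\lambda\mathcal L .$$

At every feasible pair $(x',\lambda')$ we have $\ell_\rho(x',\lambda',y)\le\varphi(x',\lambda')$. Use strong convexity to pass from $(x,\lambda)$ to $(x',\lambda)$. Then use the Lipschitz continuity of $\nabla\ell_\rho$ to pass to $(x',\lambda')$. For feasible $(x',\lambda')$ near $(x_0,\lambda_0)$ and $h=\lambda'-\lambda$, this gives

$$\varphi(x',\lambda')\ge\varphi(x,\lambda)+\langle p,h\rangle+\frac\sigma4|x'-x|^2-c|h|\big(|h|+|x'-x|\big).\tag{5.3}$$

We use three standard consequences of $(c_1)$; see [4, Secs. 2.3 and 3.1, Proposition 4.43]. First, $\operatorname{dist}(x_0,K(\lambda))\to0$ as $\lambda\to\lambda_0$. Second, local minimizers near $(x_0,\lambda_0)$ are stationary. Third, the multipliers of nearby stationary points are uniformly bounded.

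These multipliers therefore approach the compact multiplier set at $(x_0,\lambda_0)$. Cover that set by finitely many of the neighborhoods above. We obtain a closed ball $U$ centered at $x_0$ and a ball $\Omega$ such that (5.3) holds, with common constants and bounded $p$, for all stationary $(x,\lambda)$ and feasible $(x',\lambda')$ in $U\times\Omega$.

Taking $h=0$ shows that there is at most one stationary point in $U$ for each $\lambda$. For existence, let $x(\lambda)$ minimize $\varphi(\cdot,\lambda)$ on $K(\lambda)\cap U$. The first consequence of $(c_1)$ gives $\varphi(x(\lambda),\lambda)\le\varphi(x_0,\lambda_0)+o(1)$. By (5.3) based at $(x_0,\lambda_0)$, we get $x(\lambda)\to x_0$. After shrinking $\Omega$, the point $x(\lambda)$ is interior to $U$. It is thus a local minimizer, and hence stationary.

Finally, add the inequalities (5.3) based at $\lambda$ and at $\lambda'$, and absorb the mixed term. This gives (2.1), and Lemma 3.2 completes the proof. ∎

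Consider now finitely many constraints $g_i\le0$ and $g_i=0$. For a multiplier $y$, let $J(y)$ consist of the equality indices and the inequality indices with $y_i>0$. Write $g_J=(g_i)_{i\in J}$.

**Corollary 5.1.** *Let the data be $C^2$, and let $x_0$ be stationary at $\lambda_0$ and satisfy the Mangasarian–Fromovitz condition. Suppose that, for every multiplier $\bar y$, the matrix $\mathcal L''_{xx}(x_0,\lambda_0,\bar y)$ is positive definite on the kernel of $(g_{J(\bar y)})'_x(x_0,\lambda_0)$. Then the conclusions of Theorem 5.2 hold.*

*Moreover, for almost every $\lambda$ near $\lambda_0$ the following is true. Let $y$ be any multiplier at $x(\lambda)$ for which $(g_J)'_x$, $J=J(y)$, has independent rows. Then $Dx(\lambda)$ is the block $Z$ in the unique solution of*

$$\begin{pmatrix}\mathcal L''_{xx}&((g_J)'_x)^T\\(g_J)'_x&0\end{pmatrix}\begin{pmatrix}Z\\W\end{pmatrix}=-\begin{pmatrix}\mathcal L''_{x\lambda}\\(g_J)'_\lambda\end{pmatrix}.\tag{5.4}$$

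*Proof.* Here $(c_1)$ is the Mangasarian–Fromovitz condition. To check $(c_2)$, fix $\bar y$. For large $\rho$ the matrix

$$\mathcal L''_{xx}+\rho\sum_{i\in J(\bar y)}\nabla_xg_i\nabla_xg_i^T\tag{5.5}$$

is positive definite at $(x_0,\lambda_0,\bar y)$. It is the Hessian there of the sum of $\varphi$ and the terms of $\ell_\rho$ with $i\in J(\bar y)$.

Each remaining term is a convex function of $g_i$ with derivative $\max\{y_i+\rho g_i,0\}$, which is arbitrarily small near this triple. Such a term becomes convex in $x$ after adding an arbitrarily small multiple of $|x|^2$, on a small enough neighborhood. This proves $(c_2)$.

For $y$ near $\bar y$ we have $J(y)\supset J(\bar y)$, and (5.5) remains positive definite nearby. By compactness of the multiplier set, the matrix in (5.4) is therefore invertible for $\lambda$ near $\lambda_0$ whenever $(g_J)'_x$ has independent rows.

For fixed $J$, let $E_J$ be the set of $\lambda$ that admit such a multiplier with $J(y)=J$. Near any point of $E_J$, the implicit function theorem gives a locally unique $C^1$ solution of

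$$\mathcal L'_x=0,\qquad g_J=0,\qquad y_i=0\quad(i\notin J).$$

Its derivative at that point is given by (5.4). On $E_J$ both $x(\lambda)$ and this multiplier are continuous, so they agree locally with that solution. The derivatives agree at every density point of $E_J$ at which $x(\cdot)$ is differentiable. Since there are finitely many sets $J$, the assertion follows. ∎

Every vertex of the multiplier polytope has the independence property used in (5.4). Under the hypotheses of the corollary, continuity of the solution is due to Kojima [14], and pointwise Lipschitz estimates are due to Robinson [19]. System (5.4) is Fiacco's formula [9], classically obtained under linear independence of all active gradients and strict complementarity. The new point is that, without those two assumptions, the matrix it produces is square integrable and is the weak derivative of the solution. By Example 1, no higher power need be integrable.
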